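# The Cost of Dropping Spatial Coupling for Nonbinary LDPC Codes on the Binary Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the binary erasure channel, binary low-density parity-check (LDPC) ensembles do not need spatial coupling: with regular check nodes, their gap to capacity under belief propagation can be exponentially small in the check degree. We show that this fails for ensembles over the general linear group with $m\ge2$ bits per symbol. For every erasure probability in $(0,1)$, uncoupled check-regular ensembles stay bounded away from capacity. Arbitrary uncoupled degree distributions with check degrees at most $M$ have gap at least $M^{-s_m-o(1)}$, where $s_m\in(2,3)$ is the root of an explicit equation. For $m=2$, which covers codes over GF(4), and all sufficiently small erasure probabilities, this exponent is exact: the optimal gap is $M^{-\ln 3/\ln(3/2)+o(1)}$. Coupled regular ensembles keep an exponentially small gap for every $m$.

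## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of regular LDPC ensembles almost to the Shannon limit [1]. For binary codes on the binary erasure channel (BEC), irregular variable degrees achieve the same effect. The Tornado and right-regular sequences approach capacity with Poisson and constant check degrees, and a check degree of order $\ln(1/\delta)$ suffices for a gap $\delta$ [2], [3].

Nonbinary ensembles over the general linear group were introduced by Rathi and Urbanke [4], who observed that the BP threshold of a fixed degree distribution eventually worsens as the symbol size $m$ grows. Graell i Amat, Andriyanova and Piemontese [5], [6] analyzed the coupled versions with a potential function in the style of [7], but built on a non-diagonal matrix $\boldsymbol D$. Zhang *et al.* [8] gave this potential explicitly and proved threshold saturation for every $m$.

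In this paper we ask whether irregularity can replace coupling for these ensembles as cheaply as it does for binary ones. It cannot. For every $m\ge2$ and every erasure probability $\varepsilon\in(0,1)$, an uncoupled ensemble can approach capacity only if its check degrees have at least a power-law tail (Theorem 1). For $m=2$ and small $\varepsilon$ we attain the resulting exponent, so that the smallest maximum check degree for gap $\delta$ is $\delta^{-0.369\ldots+o(1)}$ (Theorem 2). We also show that for large $m$ and small $\varepsilon$, check-regular ensembles need at least about twice the Shannon redundancy, while coupling removes the obstruction (Propositions 1 and 2).

The cause is that two distinct lines span a plane containing *three* lines. This makes the nonbinary check node curve convex near the origin, whereas it has to match a concave curve.

The closest earlier work is by Kudekar and Urbanke [9], and concerns binary codes. Following Mergen's proof that uncoupled ensembles achieve the capacity of all binary-input symmetric channels, they show that non-erasure channels require check degree $\Omega(\delta^{-2/3}\ln(1/\delta))$ and that polynomial degrees suffice. They leave the optimal power open. On the BEC they find no such obstruction unless degree-two variables are forbidden. The obstruction found here occurs on the BEC with degree-two variables allowed, and has a different exponent. Our Lemma 3 is the nonbinary analogue of their Lemma 1. Mixed Poisson degrees, degree capping and comparison with a curve of reference messages, used in Section IV, also appear in [9].

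### A. Notation and Some Definitions

A *density* $x$ is a probability vector on $\{0,\dots,m\}$. It describes a random subspace $X\subseteq\mathbb F_2^m$ that is uniform given its dimension. The unit mass at dimension $j$ is $e_j$, and $H(x)=\mathbb E\dim X$. For independent $X$ and $Y$, the densities of $X\cap Y$ and $X+Y$ are $x\boxdot y$ and $x\boxtimes y$. Both operations extend bilinearly.

The CCDF of $x$ is $\bar x_i=\Pr(\dim X\ge i)$, $1\le i\le m$. We write $x\preceq y$ if $\bar x_i\le\bar y_i$ for all $i$. Both operations preserve this order [8].

Let $a_k(x)$ be the probability that $X$ contains a fixed subspace of dimension $k$, and $b_k(x)$ the probability that $X$ lies in a fixed subspace of codimension $k$. Then
$$a_k(x\boxdot y)=a_k(x)a_k(y),\qquad b_k(x\boxtimes y)=b_k(x)b_k(y).$$
We put
$$Q=2^m-1,\qquad u(x)=Qa_1(x)=\mathbb E(|X|-1),\qquad r(x)=a_2(x)/a_1(x).$$
Note that $u(x)/Q\le\Pr(X\ne0)\le u(x)$. The letters $c$ and $C$ denote positive constants that never depend on the degree distributions.

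## II. Density Evolution for $(\lambda,\rho,m)$ LDPC Code Ensembles

### A. The Recursion and the Gap to Capacity

Let $\lambda(z)=\sum_{i\ge2}\lambda_iz^{i-1}$ and $\rho(z)=\sum_{d\ge1}\rho_dz^{d-1}$ be polynomial edge degree distributions. The $(\lambda,\rho,m)$ ensemble is the usual single-edge-type ensemble with independent uniform edge labels from $\mathrm{GL}_m(\mathbb F_2)$. The bits of each symbol are sent over the BEC($\varepsilon$), $0<\varepsilon<1$, so the channel density $p$ is Binomial$(m,\varepsilon)$. We write $p_k=a_k(p)$. For $m\ge2$ we have $\theta:=p_2/p_1<1$.

Density evolution (DE) is the recursion $x^0=e_m$, $y^t=g(x^t)$, $x^{t+1}=f(y^t)$, where
$$f(y)=p\boxdot\sum_i\lambda_i\,y^{\boxdot(i-1)},\qquad g(x)=\sum_d\rho_d\,x^{\boxtimes(d-1)}.$$
For $m\le3$ it also describes uniform nonzero labels from GF($2^m$) [4]. The sequence $x^t$ decreases to a fixed point, and the ensemble is *successful* if that point is $e_0$.

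Let $\bar d=1/\int_0^1\rho$ be the mean check degree and $R$ the design rate. The *gap to capacity* is
$$\delta=1-\frac{\varepsilon}{1-R}=1-\varepsilon\,\bar d\int_0^1\lambda .$$
We denote by $\delta^*(M)$ its infimum over successful ensembles with check degrees at most $M$.

### B. A Check Node Whose Inputs Are Lines

Define
$$c_k={m\brack k}_2\ \prod_{i=1}^{k-1}(1-2^i),\qquad Z_m(s)=\sum_{k=1}^m c_k(1-2^{-k})^s .$$
Differentiating the identity $z^n=\sum_k{n\brack k}_2\prod_{i=0}^{k-1}(z-2^i)$ at $z=1$, with $n=\operatorname{codim}X$, gives
$$m-H(x)=\sum_{k=1}^m c_kb_k(x).\tag{1}$$
For $0\le u\le1$, let $\tilde x_u=(1-u)e_0+ue_1$ and $\varphi_n(u)=a_1(\tilde x_u^{\boxtimes n})$.

**Lemma 1.** *For $m\ge2$, $Z_m$ has exactly one zero $s_m$ in $(2,3)$. If $s_m-1<\beta<2$, then for all $n\ge2$ and $0<z\le1$,*
$$I_n(z):=\int_0^z\varphi_n''(u)\,u^{1-\beta}\,du\ \ge\ c\,n(n-1)\min(z,1/n)^{2-\beta}.$$

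*Proof.* Let $R_k$ be the rank of $k$ independent uniform nonzero vectors. Put $h(j)=(2^j-1)/Q$, $\alpha_k=\mathbb Eh(R_k)$ and $\Delta_k=\alpha_{k+2}-2\alpha_{k+1}+\alpha_k$. Then
$$\varphi_n''(u)=n(n-1)\sum_{k=0}^{n-2}\Delta_k\binom{n-2}{k}u^k(1-u)^{n-2-k},\qquad \Delta_0=\frac{Q-2}{Q^2}>0.\tag{2}$$

We first show that $\Delta_k$ changes sign once. We have $\Delta_k=\mathbb E(\mathcal L^2h)(R_k)$, where $\mathcal L\phi(j)=(1-h(j))(\phi(j+1)-\phi(j))$. Since $\mathcal Lh(j)=2^j(2^m-2^j)/Q^2$, the function $\mathcal L^2h$ is positive for $j\le m-2$, negative at $m-1$, and zero at $m$.

The transition matrix of $R_k$ is nonnegative and bidiagonal. Its $2\times2$ minors are therefore nonnegative, so it preserves the likelihood-ratio order. As $R_0=0$, the laws of $R_k$ increase in that order. Hence $\Delta_k/\Pr(R_k=m-1)$ is nonincreasing for $k\ge m-1$, while $\Delta_k>0$ for $k\le m-2$. Also $\sum_k\Delta_k=-1/Q$. Thus there is $k_0\ge1$ with $\Delta_k>0$ for $k<k_0$ and $\Delta_k\le0$ for $k\ge k_0$.

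Next, $1-\alpha_k=\mathbb ER_{k+1}-\mathbb ER_k$. With $\sigma_j=2^m(1-2^{-j})/Q$, equation (1) gives $\Delta_k=-\sum_jc_j\sigma_j^3(1-\sigma_j)^k$. By the binomial series,
$$S(\beta):=\sum_{k\ge0}\Delta_k\frac{\Gamma(k+2-\beta)}{k!}=-\Gamma(2-\beta)\,(2^m/Q)^{1+\beta}Z_m(1+\beta).$$
We have $S(1)<0$, and $S(\beta)\to+\infty$ as $\beta\uparrow2$. The sign pattern of $\Delta_k$ makes $S(\beta)/\Gamma(k_0+2-\beta)$ strictly increasing. This proves the first assertion.

For $\beta>s_m-1$, every partial sum of $S(\beta)$ is at least $\min\{\Delta_0\Gamma(2-\beta),S(\beta)\}>0$. Integrating (2) gives
$$I_n(1)=\frac{n!}{\Gamma(n+1-\beta)}\sum_{k=0}^{n-2}\Delta_k\frac{\Gamma(k+2-\beta)}{k!}\ge c\,n^\beta .$$
By (2), $\varphi_n''\ge c\,n(n-1)$ on $[0,c_1/n]$ for a small $c_1>0$, which settles the case $z\le c_1/n$. By Descartes' rule, $\varphi_n''$ changes sign at most once in $(0,1)$. So for larger $z$ we have $I_n(z)\ge\min\{I_n(c_1/n),I_n(1)\}\ge c\,n^\beta$. ∎

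### C. General Inputs

Writing $n=d-1$, define
$$V(u)=\sum_d\rho_d\min(1,nu),\qquad N(u)=\sum_d\rho_d\min\bigl(1,n(n-1)u^2\bigr).$$
The function $V$ is concave, and $N\le V\le1$. The next lemma shows that DE drives the messages towards lines wherever $N/V$ is small.

**Lemma 2.** *Let $m\ge2$, $\rho_1<1$, $u=u(x)\in(0,1]$ and $r=r(x)$. Then:*

1. $r(f(g(x)))\le\theta\,\bigl(r+CN(u)/V(u)\bigr)$.
2. $|a_1(x^{\boxtimes n})-\varphi_n(u)|\le C\min\bigl(1,r\,n(n-1)u^2\bigr)$.
3. *If $v$ has total mass zero, nonnegative CCDF and $u(v)=1$, then the derivative of $a_1(g(x))$ in direction $v$ is at least $(V(u)-N(u))/(Qu)$.*

*Proof.* 1) Regard $\phi=a_2-ra_1$ as a function of a subspace. It is bounded by one, vanishes at the zero subspace, and has mean zero under $x$. If exactly $K$ of $X_1,\dots,X_n$ are nonzero, then $|\phi(\sum X_i)-\sum\phi(X_i)|\le3\binom K2$. Hence $\phi(g(x))\le\frac32N(u)$. Moreover,
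$$a_1(g(x))\ge Q^{-1}\sum_d\rho_d\bigl(1-(1-u/Q)^n\bigr)\ge cV(u).$$
So $r(g(x))\le r+CN/V$. Finally, $a_k(f(y))=p_k\lambda(a_k(y))$, and $\lambda$ is convex with $\lambda(0)=0$. This gives $r(f(y))\le\theta r(y)$.

2) The mass of $x$ on dimensions at least two is $O(ru)$, and $a_1(x-\tilde x_u)=0$. Thus $\|x-\tilde x_u\|_1\le Cru$. Replace the $n$ factors one at a time. Each replacement changes $a_1$ by $a_1(z\boxtimes(x-\tilde x_u))$, where the density $z$ has mass at most $(n-1)u$ away from dimension zero. The mass at dimension zero contributes nothing.

3) The derivative is $\sum_d\rho_d\,n\,a_1(x^{\boxtimes(n-1)}\boxtimes v)$. By monotonicity, each component of $x^{\boxtimes(n-1)}$ contributes a nonnegative amount. Keep only the component at dimension zero, and use
$$nu(1-u)^{n-1}\ge\min(1,nu)-\min\bigl(1,n(n-1)u^2\bigr).\qquad∎$$

## III. Potential Function and a Proof of the Lower Bound

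Let $\langle x,y\rangle=H(x\boxdot y)$. For independent uniform complete flags $(E_i)$ and $(E'_j)$,
$$\langle x,y\rangle=\sum_{i,j=1}^md_{ij}\bar x_i\bar y_j,\qquad d_{ij}=\mathbb E\dim\frac{E_i\cap E'_j}{E_{i-1}\cap E'_j+E_i\cap E'_{j-1}}.$$
Every $d_{ij}$ is positive, as one sees from two coordinate flags whose $i$th and $j$th vectors coincide. The matrix $\boldsymbol D=(d_{ij})$ plays the role of the matrix in [5]. Its positivity was proved in [8].

**Definition 1.** The potential function is $U(x,y)=\langle x,y\rangle-F(y)-G(x)$, where
$$F(y)=\sum_i\frac{\lambda_i}{i}H(p\boxdot y^{\boxdot i}),\qquad G(x)=H(x)-\sum_d\frac{\rho_d}{d}H(x^{\boxtimes d}).$$

The dimension formula $H(x\boxdot y)+H(x\boxtimes y)=H(x)+H(y)$ gives
$$dU=\langle dx,\,y-g(x)\rangle+\langle x-f(y),\,dy\rangle.\tag{3}$$
Also $U(e_0,e_0)=0$ and $U(e_m,e_m)=m\delta/\bar d$.

For a successful ensemble, join consecutive iterates $x^t$ by segments. Let $x(u)$, $0<u\le Q$, be the point of this *DE path* with $u(x(u))=u$. Define
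$$\gamma(u)=a_1(g(x(u))),\qquad \bar\gamma(u)=\lambda^{-1}\bigl(\min\{1,u/(Qp_1)\}\bigr).$$
Both functions are nondecreasing, and $\bar\gamma$ is concave. With $u_t=u(x^t)$, we have $\bar\gamma(u_{t+1})=\gamma(u_t)$.

**Lemma 3.** *For a successful ensemble, every $x$ on the DE path satisfies $f(g(x))\preceq x$ and $U(x,g(x))\le m\delta/\bar d$. Moreover, $\gamma\le\bar\gamma$ and*
$$\int_0^Q(\bar\gamma-\gamma)\,du\le C\delta/\bar d.$$

*Proof.* Consider the staircase through $(e_m,e_m),(x^0,y^0),(x^1,y^0),(x^1,y^1),\dots$. Along it, $x\succeq f(y)$ and $y\succeq g(x)$. By (3), $U$ decreases along it from $m\delta/\bar d$ to zero.

Let $x$ lie between $x^{t+1}$ and $x^t$. For $g(x)\preceq y\preceq y^t$ we have $f(y)\preceq x^{t+1}\preceq x$. This gives $f(g(x))\preceq x$, hence $\gamma\le\bar\gamma$. By (3), it also gives $U(x,g(x))\le U(x,y^t)\le m\delta/\bar d$.

If $v$ and $v'$ have nonnegative CCDFs, then $\langle v,v'\rangle\ge(\min d_{ij})\,a_1(v)a_1(v')$. Project the staircase by $(x,y)\mapsto(u(x),a_1(y))$. By (3), the total drop of $U$ on the horizontal segments is at least $c$ times the area between the projected staircase and $\gamma$. The total drop on the vertical segments is at least $c$ times the area between the staircase and $\bar\gamma$. Adding the two proves the bound. ∎

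We can now state the first main result.

**Theorem 1.** *Let $m\ge2$, $0<\varepsilon<1$ and $s>s_m$. There is $c=c(m,\varepsilon,s)>0$ such that every successful $(\lambda,\rho,m)$ ensemble satisfies*
$$T\delta+\sum_{d>T\bar d}\rho_d\ \ge\ c\,T^{1-s}\qquad\text{for all }T\ge1.$$

*Proof.* We may assume $s<3$ and $\delta<(1-\varepsilon)/2$. Put $\beta=s-1$, $M=T\bar d$ and $\tau=\sum_{d>M}\rho_d$.

*Step 1: choice of scales.* Since $\int_0^1\lambda\le\frac12$, we have $\bar d>1+1/\varepsilon$. The degrees $d<1+\bar d/2$ carry edge mass at most $\frac12+1/\bar d\le1-c$. All other degrees satisfy $(d-1)(d-2)\ge\bar d^2/18$. Using the concavity of $V$, we obtain $c_0>0$ with
$$N(1/\bar d)\ge c_0,\qquad V(u)\ge c_0\bar d\,u\quad(u\le1/\bar d).\tag{4}$$

Let $r_0>0$ be small, as specified in Step 3. Choose $0<\eta<\min(c_0,\frac12)$ and an integer $J$ such that $\theta^J+C\eta/(1-\theta)\le r_0$, with $C$ from Lemma 2. Then choose $\kappa>0$ much smaller than $\eta$, and put $u_-=\kappa/M$.

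If $\tau>\eta c_0\kappa/(2T)$, the theorem holds, so assume otherwise. For $u_-\le u<\eta/(2M)$, (4) gives
$$N(u)\le MuV(u)+\tau<\eta V(u).$$
On the other hand, $N(1/\bar d)>\eta V(1/\bar d)$. Let $u_+$ be the first point after $u_-$ at which $N=\eta V$. Then
$$\frac{\eta}{2M}\le u_+\le\frac1{\bar d},\qquad N\le\eta V\ \text{ on }[u_-,u_+].\tag{5}$$

*Step 2: fast decoding.* Suppose that at most $J$ of the iterates $u_t$ lie in $[u_+/2,u_+]$. Then some subinterval $[u',u'']$ of length at least $u_+/(2J+2)$ has no iterate in its interior. On it, $\bar\gamma\ge\gamma(u'')$. By Lemma 2(3), (4) and (5), we also have $\gamma'\ge c\bar d$ there. Lemma 3 gives $\delta/\bar d\ge c\bar d u_+^2$. Hence $\delta\ge cT^{-2}$, which suffices.

*Step 3: slow decoding.* Now suppose that more than $J$ iterates lie in $[u_+/2,u_+]$. By Lemma 2(1) and (5), $r(x^t)\le r_0$ from the $(J+1)$st of them up to and including the first iterate below $u_-$. Therefore
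$$r(x(u))\le r_0\qquad(u_-\le u\le u_+/2).$$

Fix a smooth nonincreasing function $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. The test function
$$\Omega(u)=u^{1-\beta}\bigl[\chi(4u/u_+)-\chi(u/u_-)\bigr]$$
is nonnegative, is supported in $[u_-,u_+/2]$, and satisfies $|\Omega''(u)|\le Cu^{-1-\beta}$. Concavity gives $\int\bar\gamma\,\Omega''\le0$. Lemma 3 then implies
$$C\,u_-^{-1-\beta}\,\frac{\delta}{\bar d}\ \ge\ \int\gamma\,\Omega''=\sum_d\rho_d\,Y_{d-1},\qquad Y_n:=\int a_1\bigl(x(u)^{\boxtimes n}\bigr)\,\Omega''(u)\,du.\tag{6}$$
Here $Y_0=Y_1=0$, and $|Y_n|\le Cu_-^{-\beta}$ for all $n$.

For $2\le n\le M$, put $W_n=n(n-1)\min(u_+,1/n)^{2-\beta}$. We have three estimates.

- The integral $\int\varphi_n''(u)u^{1-\beta}\chi(4u/u_+)\,du$ is an average of $I_n(z)$ over $z\in[u_+/4,u_+/2]$. By Lemma 1 it is at least $cW_n$.
- By (2) and (5), the corresponding integral with $\chi(u/u_-)$ has absolute value at most $Cn(n-1)u_-^{2-\beta}\le C(\kappa/\eta)^{2-\beta}W_n$.
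- By Lemma 2(2), $Y_n$ differs from $\int\varphi_n\Omega''=\int\varphi_n''\Omega$ by at most
$$C\int_0^{u_+}\min\bigl(1,r_0n(n-1)u^2\bigr)u^{-1-\beta}du\le Cr_0^{\beta/2}W_n.$$

The constants in these estimates depend only on $m$ and $\beta$. Taking $r_0$ and $\kappa/\eta$ small enough gives
$$Y_n\ge cW_n\ge c\,u_+^{-\beta}\min\bigl(1,n(n-1)u_+^2\bigr).$$
The right side of (6) is therefore at least $cu_+^{-\beta}N(u_+)-C\tau u_-^{-\beta}$. By (4) and (5),
$$u_+^{-\beta}N(u_+)\ge\eta c_0\bar d\,u_+^{1-\beta}\ge\eta c_0\bar d^{\beta}.$$
Multiplying (6) by $u_-^\beta$ yields $T\delta+\tau\ge cT^{-\beta}$. ∎

**Corollary 1.** *Let $m\ge2$, $0<\varepsilon<1$ and $s>s_m$.*

1. *A successful ensemble with check degrees at most $M$ has $\delta\ge c(\bar d/M)^s$. In particular, $\delta^*(M)\ge cM^{-s}$.*
2. *If the degree $d$ of a uniformly chosen check node of a successful ensemble satisfies $\mathbb E(d/\bar d)^s\le K$, then $\delta\ge c(m,\varepsilon,s,K)>0$.*

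*Proof.* For 1), take $T=M/\bar d$. For 2), the tail sum is at most $KT^{1-s}$. Apply Theorem 1 with an exponent in $(s_m,s)$ and a large fixed $T$. ∎

Thus no choice of variable degrees brings an ensemble with regular or Poisson check degrees arbitrarily close to capacity.

## IV. An Exactly Matched Pair and the Optimal Exponent for $m=2$

In this section $m=2$. Then $Z_2(s)=3\cdot2^{-s}-(3/4)^s$, so $s_2=\ln3/\ln(3/2)$. We write $\beta=s_2-1$, so that $(3/2)^\beta=2$. We also have $\theta=3\varepsilon/(2+\varepsilon)$ and $3-\theta=2\varepsilon/p_1$. Every density satisfies
$$1-b_1=2a_1-a_2,\qquad 1-b_2=3a_1-2a_2,\tag{7}$$
and the same relations hold with $a$ and $b$ exchanged.

On the variable side we use the power series $\Lambda$ below, which has nonnegative coefficients:
$$\Lambda(z)=-\ln(1-z)+\tfrac12\ln^2(1-z),\qquad \psi(\nu)=e^{1-w(\nu)},\quad w(\nu)=\sqrt{1+2\nu}.$$
Then $\Lambda(1-\psi(\nu))=\nu$ and $\int_0^1\Lambda=\int_0^\infty\psi=2$. The next lemma provides a check side for which DE has a whole curve of fixed points.

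**Lemma 4.** *For all sufficiently small $\theta>0$, there are a probability density $\omega(t)\le Ct^{-s_2}$ on $(0,\infty)$, with Laplace transform $P$, and smooth functions $A_1(\ell)>A_2(\ell)>0$ of $\ell>0$, such that*
$$\psi(A_1)=2P_1-P_2,\qquad \psi(A_2/\theta)=3P_1-2P_2,\tag{8}$$
*where $P_1=P(2A_1-A_2)$ and $P_2=P(3A_1-2A_2)$. Both $A_1$ and $A_2$ tend to zero as $\ell\to0$ and to infinity as $\ell\to\infty$.*

*Proof.* We solve (8) in a complex sector, and then show that the inverse Laplace transform of $P$ is positive. Let $\Sigma_\eta=\{\ell\ne0:|\arg\ell|<\pi/2+\eta\}$. We choose $\eta$ small, then $\kappa$ much smaller than $\eta$, and then $\theta$ much smaller than $\kappa$. No constant below depends on $\theta$.

*Step 1: a map on sequences.* For $\ell\in\Sigma_\eta$ and a complex sequence $\mathbf z=(z_k)_{k\ge0}$, set $\ell_0=\ell$ and
$$\nu_k=\frac{\ell_k}{2-\theta z_k},\qquad \ell_{k+1}=(3-2\theta z_k)\nu_k,\qquad B_k=\sum_{j\ge0}2^{-j-1}\psi(\nu_{k+j}),$$
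$$q_k=2-\frac{B_k}{\psi(\nu_k)},\qquad \mu_k=\frac{(w(\nu_k)-\ln q_k)^2-1}{2}.$$
These definitions give
$$2\ell_k-\ell_{k+1}=\nu_k,\qquad 2B_k-B_{k+1}=\psi(\nu_k),\qquad 3B_k-2B_{k+1}=q_k\psi(\nu_k).\tag{9}$$
We seek a fixed point of the map $\mathcal R:\mathbf z\mapsto(\mu_k/\nu_k)_k$.

Put $\xi_k=(3/2)^k\ell$, and measure $\mathbf z$ by the weighted distance
$$[\mathbf z]=\sup_k\frac{\bigl|z_k-\mathbf 1\{|\xi_k|>1\}\bigr|}{\min(|\xi_k|,|\xi_k|^{-1})^{1/4}}.$$
The weights have bounded sum, uniformly in $\ell$. Hence, on the ball $[\mathbf z]\le\kappa/\theta$, we have $\arg\nu_k=\arg\ell+O(\kappa)$ and
$$\nu_k\in\Sigma_{2\eta},\qquad\Bigl|\frac{\nu_{k+1}}{\nu_k}-\frac32\Bigr|\le\eta,\qquad \Bigl|\ln\frac{2\nu_k}{\xi_k}\Bigr|\le C\theta\bigl(1+[\mathbf z]+\ln^+|\xi_k|\bigr).\tag{10}$$

For small $\eta$, the first two properties imply $|B_k/\psi(\nu_k)|\le3/2$. Indeed, if $|\nu_k|$ exceeds a large constant, then $\sqrt{3/2}>1.2$ gives
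$$\operatorname{Re}w(\nu_{j+1})\ge1.2\operatorname{Re}w(\nu_j)\qquad(j\ge k),\tag{11}$$
and the ratio is at most one. For bounded $|\nu_k|$, the series for the ratio converges uniformly, because $|\psi|\le e$. In the limit $\eta=0$, the points $\nu_j$ move outwards along a ray of the closed right half-plane. There $|\psi|$ decreases, so the ratio is again at most one. Continuity gives the claim.

Thus $\ln q_k$ is well defined and bounded, and each coordinate of $\mathcal R$ is holomorphic.

*Step 2: the fixed point.* If $|\xi_k|>1$, then (10) gives
$$\mu_k/\nu_k=1+O(|\nu_k|^{-1/2})=1+O(|\xi_k|^{-1/4}).$$
For $|\xi_k|\le1$, put $\psi_2(\nu)=\psi(\nu)-1+\nu$, which is $O(|\nu|^{3/2})$ on $\Sigma_{2\eta}$. The first identity in (9) telescopes to give
$$B_k=1-\ell_k+\sum_{j\ge0}2^{-j-1}\psi_2(\nu_{k+j})=1-\ell_k+O(|\nu_k|^{3/2}),\tag{12}$$
since $(3/2+\eta)^{3/2}<2$. Hence $q_k\psi(\nu_k)=1-\theta z_k\nu_k+O(|\nu_k|^{3/2})$, and therefore
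$$\mu_k/\nu_k=\theta z_k+O(|\xi_k|^{1/2}).$$

So $\mathcal R$ maps the ball of radius $\kappa/\theta$ into a concentric ball of constant radius $K$. By Cauchy's estimate along complex lines, its Lipschitz constant on the smaller ball is $O(\theta/\kappa)$. It therefore has a unique fixed point in the larger ball, and this point satisfies $[\mathbf z]\le K$.

Iterating from $z_k=\xi_k/(1+\xi_k)$ shows that the fixed point is holomorphic in $\ell$ and real for $\ell>0$. At the fixed point, define
$$P(\ell)=B_0,\qquad A_1=\nu_0,\qquad A_2=\theta\mu_0.$$
Then $\ell_0=2A_1-A_2$ and $\ell_1=3A_1-2A_2$.

Let $\ell>0$. The shifted sequence $(z_{k+1})$ is a fixed point for the starting value $\ell_1$. It lies in the corresponding large ball, because $\ell_1/\ell$ is close to $3/2$. Uniqueness gives $P(\ell_1)=B_1$. Also $q_0\in[1,3/2]$, so $w(\nu_0)-\ln q_0>0$ and $\psi(\mu_0)=q_0\psi(\nu_0)$. Now (9) gives (8). The stated limits and the inequality $A_1>A_2$ follow from $[\mathbf z]\le K$.

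*Step 3: positivity for small $t$.* The function $P$ is $O(e^{-c\sqrt{|\ell|}})$ in $\Sigma_\eta$. It is therefore the Laplace transform of the real function $\omega(t)=\frac1{2\pi i}\int e^{t\ell}P(\ell)\,d\ell$. The integral may be taken along a vertical line in the right half-plane, or along the boundary of $\Sigma_{\eta/2}$.

Write $w=w(\nu_0)$. For large $|\ell|$, (11) gives $q_0=\frac32+O(e^{-0.2\operatorname{Re}w})$. Solve the quadratic equation
$$\ell=w^2-1-\tfrac\theta2\bigl((w-\ln q_0)^2-1\bigr)$$
for $w$, and substitute in $P=(2-q_0)e^{1-w}$. Uniformly on $\operatorname{Re}\ell\ge0$, this gives
$$P(\ell)=k_1e^{-k_2\sqrt{\ell+k_3}}+O\bigl(e^{-1.2\operatorname{Re}\sqrt\ell}\bigr),$$
with real constants $k_1=e/2+O(\theta)$ and $k_2,k_3=1+O(\theta)$.

The inverse transform of the main term is
$$\frac{k_1k_2}{2\sqrt\pi}\,t^{-3/2}e^{-k_2^2/(4t)-k_3t}.$$
Integration along $\operatorname{Re}\ell=(0.55/t)^2$ bounds the inverse transform of the error by $Ce^{-0.3/t}$. Hence $\omega(t)>0$ for $t\le t_0$, where $t_0>0$ does not depend on the small parameter $\theta$.

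*Step 4: positivity for $t\ge t_0$.* For $\theta=0$ the solution is explicit:
$$P^0(\ell)=\sum_{j\ge0}2^{-j-1}\psi(\xi_j/2).$$
The function $\psi$ is the Laplace transform of an inverse Gaussian density, which is continuous and positive on $(0,\infty)$. So $P^0$ is the transform of a mixture $\omega^0$ of its dilations by $(3/2)^j/2$, with weights $2^{-j-1}$. Since $(3/2)^\beta=2$, we have $\omega^0(t)\le Ct^{-1-\beta}$ for all $t$, and $\omega^0(t)\ge ct^{-1-\beta}$ for $t\ge t_0$.

The first equality in (12) holds for all $k$, and $|\nu\psi_2'(\nu)|\le C\min(|\nu|^2,|\nu|)$. Together with (10) and $2^{-j}=|\ell/\xi_j|^\beta$, this gives
$$|P(\ell)-P^0(\ell)|\le C\theta\sum_j2^{-j}\min\bigl(|\xi_j|^2,|\xi_j|^{3/2}\bigr)\le C\theta|\ell|^\beta ,$$
because $3/2<\beta<2$. Integrating along the boundary of $\Sigma_{\eta/2}$ yields $|\omega(t)-\omega^0(t)|\le C\theta t^{-1-\beta}$. For small $\theta$ we conclude that $0<\omega(t)\le Ct^{-s_2}$ for all $t$. By (12), $\omega$ has mass one and mean one.

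It remains to show that $\mu_0>0$ for $\ell>0$. The function $\hat P=1-P$ is strictly concave, with $\hat P(0)=0$ and $\hat P'\le1$. Suppose $\mu_0\le0$. Since $\ell_1=\frac32\ell_0-\frac12\theta\mu_0$, equation (8) gives
$$1-\psi(\mu_0)=3\hat P(\ell_0)-2\hat P(\ell_1)>\theta\mu_0\ge\mu_0.$$
This contradicts the convexity bound $\psi(\mu_0)\ge1-\mu_0$. ∎

**Theorem 2.** *Let $m=2$. There is $\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$, every $s>s_2$ and all large $M$,*
$$c\,M^{-s}\ \le\ \delta^*(M)\ \le\ C\Bigl(\frac{\ln^2M}{M}\Bigr)^{s_2},\qquad s_2=\frac{\ln3}{\ln(3/2)}.$$

*Proof.* The lower bound is Corollary 1. For the upper bound, choose $\varepsilon_0$ so that Lemma 4 applies.

*The ensemble.* Let $\Lambda_M$ be the Taylor polynomial of $\Lambda$ of degree $M^3$. Put
$$\lambda=\frac{\Lambda_M}{\Lambda_M(1)},\qquad L=(1-M^{-3})\frac{\Lambda_M(1)}{p_1},\qquad \tilde\rho(z)=P(L(1-z)).$$
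The $n$th coefficient of $\Lambda$ is $O(\ln(2n)/n)$. Hence $L=O(\ln^2M)$ and $\int_0^1\Lambda_M=2-O(M^{-3}\ln M)$.

Under $\tilde\rho$, the number $d-1$ is Poisson with mean $Lt$, where $t$ has density $\omega$. We obtain $\rho$ by moving all edge mass on degrees above $M$ to degree $M$. This can only decrease $g$.

*Success.* For a finite nonnegative measure $v$ on the dimensions $\{1,2\}$, let $\mathcal G(v)$ be the density of the sum of a Poisson family of subspaces with intensity $tv$, where $t$ has density $\omega$. This map is monotone in the CCDF order, and $g(x)\preceq\mathcal G(Lx)$. Here and below we ignore the mass of $Lx$ at dimension zero.

Let $v(\ell)$ be the measure with $a_k(v(\ell))=A_k(\ell)$. It has positive mass on both dimensions. By (7) and (8), the density $y=\mathcal G(v(\ell))$ satisfies
$$\Lambda(a_1(y))=A_1,\qquad \theta\Lambda(a_2(y))=A_2.$$
Thus $v(\ell)=p_1^{-1}\,p\boxdot\Lambda(y)$ on the nonzero dimensions, where the powers in $\Lambda(y)$ are taken with $\boxdot$. Truncating $\Lambda$ removes a nonnegative measure. Therefore
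$$Lf(\mathcal G(v(\ell)))\preceq(1-M^{-3})\,v(\ell).\tag{13}$$

Suppose that $x\ne e_0$ is a fixed point of DE. By Lemma 4, there is a smallest $\ell>0$ with $Lx\preceq v(\ell)$. Monotonicity and (13) give $Lx\preceq(1-M^{-3})v(\ell)$. By continuity, a slightly smaller $\ell$ would also do, which is a contradiction. So the ensemble is successful.

*The gap.* Equation (8) implies
$$3\psi(A_1)\,dA_1-\psi(A_2/\theta)\,dA_2=3P_1\,d(2A_1-A_2)-P_2\,d(3A_1-2A_2).$$
Integrating along the curve gives $\int_0^\infty P=3-\theta=2\varepsilon/p_1$. The edge mass moved to degree $M$ is at most
$$\int_{M/(2L)}^\infty\omega(t)\,dt+e^{-cM}\le C(L/M)^{\beta}.$$
Consequently,
$$L\int_0^1\rho\le\frac{2\varepsilon}{p_1}+C\Bigl(\frac LM\Bigr)^{s_2},\qquad L\varepsilon\int_0^1\lambda=\frac{2\varepsilon}{p_1}-O(M^{-3}\ln M).$$
Since $s_2<3$, the bound on $\delta$ follows. ∎

## V. Regular Check Nodes With and Without Coupling

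Suppose now that all checks have degree $d$. Let $y=g(x)$ and $\zeta=\Pr(Y\ne\mathbb F_2^m)$. We have $H(x)-\langle x,y\rangle\le\zeta H(x)$ and $H(x^{\boxtimes d})\ge m(1-\zeta)$. Hence
$$d\,U(x,y)\ge m-\zeta\bigl(m+d\,H(x)\bigr)-d\,F(y).\tag{14}$$
We first show that the gap in Corollary 1 can be large.

**Proposition 1.** *There is an absolute constant $C$ such that every successful check-regular $(\lambda,\rho,m)$ ensemble has*
$$\delta\ge\tfrac12-C(\varepsilon+1/m)^{1/3}.$$

*Proof.* Put $\kappa=(\varepsilon+1/m)^{1/3}$. Since $\delta\ge0$, we may assume that $\kappa$ is small. If $(d-1)\varepsilon<1+\kappa$, the bound $\delta\ge1-d\varepsilon/2$ suffices.

Otherwise, choose $x$ on the DE path between $e_0$ and $x^1=p$ with $(d-1)H(x)=(1+\kappa)m$. This density has the form $p\boxdot z$. So $\dim X$ is distributed as the dimension of the intersection of an independent subspace with the span of the erased coordinates.

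Condition on that subspace. Let $\iota_i$ indicate that the intersection contains a vector whose last nonzero coordinate is $i$. Then $\dim X=\sum_i\iota_i$. The variable $\iota_i$ depends only on the first $i$ erasures, and vanishes unless bit $i$ is erased. Thus $\mathbb E\iota_i\iota_j\le\varepsilon\,\mathbb E\iota_i$ for $i<j$, and
$$\mathbb E(\dim X)^2\le(1+2\varepsilon m)H(x).$$

The total dimension $S$ of $d-1$ inputs therefore has mean $(1+\kappa)m$ and variance at most $4\kappa^3m^2$. Given their dimensions, the inputs all lie in a fixed hyperplane with probability at most $2^{-S}$. Chebyshev's inequality and a union bound over hyperplanes give
$$\zeta\le16\kappa+2^{-\kappa m/2}=O(\kappa).$$
All variable degrees are at least two, so Lemma 3 gives $F(y)\le\frac12\langle f(y),y\rangle\le\frac12H(x)$. Also $d\,H(x)\le(1+\kappa+\varepsilon)m$. By Lemma 3 and (14), $m\delta\ge m/2-O(\kappa m)$. ∎

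For coupled ensembles we use the threshold saturation theorem of [8], which builds on [5], [6]. The *potential threshold* is the supremum of those $\varepsilon$ for which $U(x,g(x))$ has positive infimum over the nonzero fixed points. The theorem states that below this threshold, coupled DE succeeds for all sufficiently large coupling widths. The rate loss vanishes as the chain grows.

**Proposition 2.** *Fix $m\ge1$ and the ratio $d_{\rm v}/d\in(0,1)$. For large $d$, the potential threshold of the regular $(d_{\rm v},d,m)$ ensemble is at least $(1-e^{-cd})\,d_{\rm v}/d$.*

*Proof.* Let $\delta_0=e^{-cd}\le\frac12$ and $\varepsilon\le(1-\delta_0)d_{\rm v}/d$. For a density $x$, put $\nu=d\bar x_1$. A union bound over hyperplanes gives $\zeta\le Qe^{-\nu/4}$. Fix $K$ such that $m(1+\nu)Qe^{-\nu/4}\le\frac18$ for all $\nu\ge K$.

If $\nu\le K$ and $d$ is large, one iteration replaces $\bar x_1$ by at most
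$$\bigl(1-(1-\bar x_1)^{d-1}\bigr)^{d_{\rm v}-1}\le d\bar x_1(1-e^{-2K})^{d_{\rm v}-2}\le\bar x_1/2.$$
So every nonzero fixed point has $\nu>K$.

At least one of $d_{\rm v}$ check messages is a proper subspace with probability at least $\frac12\min(1,d_{\rm v}\zeta)$. Intersecting with such a message lowers the mean channel dimension by at least $\varepsilon/2$. Hence $d\,F(y)\le(1-\delta_0)\bigl(m-\frac14\min(1,d_{\rm v}\zeta)\bigr)$, and (14) gives
$$d\,U(x,y)\ge m\delta_0+\tfrac18\min(1,d_{\rm v}\zeta)-m(1+\nu)\zeta .$$
If $\nu>K$ and $m(1+\nu)\le d_{\rm v}/8$, the second term is at least the third. If $m(1+\nu)>d_{\rm v}/8$, the third term is exponentially small in $d$, and is at most $m\delta_0/2$ when $c$ is small enough. In both cases $d\,U(x,y)\ge m\delta_0/2$. ∎

## VI. Numerical Values

Table I lists the exponents for small $m$. By Corollary 1, an uncoupled ensemble with gap $\delta$ has a check node of degree at least $\delta^{-1/s_m+o(1)}$. The exponent does not depend on $\varepsilon$.

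**Table I. Exponents of the lower bound**

| $m$ | Equation for $s_m$ | $s_m$ | $1/s_m$ |
|---|---|---|---|
| 2 | $3\cdot2^s-3^s=0$ | 2.71 | 0.37 |
| 3 | $7\cdot4^s-7\cdot6^s+3\cdot7^s=0$ | 2.37 | 0.42 |
| 4 | $15\cdot8^s-35\cdot12^s+45\cdot14^s-21\cdot15^s=0$ | 2.21 | 0.45 |

## VII. Conclusions

For nonbinary ensembles with uniform labels from the general linear group, spatial coupling gives a gain on the BEC that no degree distribution can reproduce at comparable maximum check degree. Coupled regular ensembles reach a gap $\delta$ with check degree $O(\ln(1/\delta))$. Uncoupled ensembles need at least a power of $1/\delta$, for every $m\ge2$ and every $\varepsilon\in(0,1)$.

We determined this power for $m=2$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is positive but not explicit. For larger $\varepsilon$, and for $m\ge3$, we proved only the lower bound, and we do not know whether $s_m$ is the exact exponent there.

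## References

[1] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[2] M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, pp. 569–584, 2001.

[3] P. Oswald and A. Shokrollahi, "Capacity-achieving sequences for the erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, pp. 3017–3028, 2002.

[4] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," arXiv:cs/0511100.

[5] A. Graell i Amat, I. Andriyanova, and A. Piemontese, "Proving threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1407.5783.

[6] I. Andriyanova and A. Graell i Amat, "Threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1311.2003.

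[7] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of threshold saturation for coupled vector recursions," arXiv:1208.4080.

[8] Z. Zhang, M. Xu, C. Xu, D. Zeng, and Z. Sheng, "An entropy-based proof of threshold saturation for nonbinary SC-LDPC ensembles on the BEC," arXiv:2006.11740.

[9] S. Kudekar and R. Urbanke, "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.
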